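\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\tm}{\widetilde m}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Global convergence of swarm-based random descent]{Swarm-Based Random Descent on Morse Functions:\\ Global Convergence and a Critical Opening of $45^\circ$}
\author{Claude}
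\date{Autonomous unpublished manuscript}

\begin{abstract}
In the swarm-based random descent method of Tadmor and Zenginoglu, $N$ agents exchange mass and move downhill by backtracking along random directions. The directions lie in a cone of opening (half-angle) $\theta=60^\circ$ around the steepest descent. We prove that the method is a global optimizer for every opening $45^\circ<\theta<90^\circ$. The loss may be any $C^2$ function of $d\ge2$ variables with non-degenerate critical points in a compact sublevel set containing the swarm. The initial swarm must be mildly spread out, but need not meet the basin of a global minimizer. If the shrinkage factor of the backtracking exceeds $1/2$, and $N$ and the first trial step $h_0$ are large, then the swarm converges geometrically to a global minimizer, except with probability $\exp(-cN\min\{N,\log h_0\})$. The constants depend on the loss and are not explicit. The order of the exponent is optimal, and so is the angle. For every $\theta<45^\circ$, including the gradient direction $\theta=0$, there are backtracking parameters, a quartic loss and an open set of initial positions for which the swarm fails with certainty, for all $N$ and $h_0$.
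\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction. The importance of the opening angle}

We study the search for a global minimizer of a non-convex loss $F:\R^d\to\R$, $d\geq2$, by the Swarm-Based Random Descent (SBRD) method of Tadmor and Zenginoglu \cite{TZ}. The method moves $N$ agents, each carrying a position $x_i^n$ and a mass $m_i^n$. Mass flows toward the lowest agent, and the lighter an agent is, the less it is required to gain in a step. In the earlier Swarm-Based Gradient Descent (SBGD) method \cite{LTZ}, all agents march in the direction of steepest descent. In SBRD, a light agent draws its direction from a cone around it. No agent ever moves uphill.

The experiments in \cite{TZ} show that this change can greatly raise the success rate, even when the swarm starts away from the global minimizer. The convergence theory of \cite{LTZ,TZ}, however, leads only to critical points, and it shows no advantage for random directions. Our purpose is to prove convergence to the \emph{global} minimum, and to find how wide the cone has to be. We begin with a description of the method, in which the opening $\theta\in[0^\circ,90^\circ)$ is left as a parameter.

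\smallskip\noindent
{\bf Mass transfer}. Initially $m_i^0=1/N$. Let $F^n_{\min}$ and $F^n_{\max}$ be the extreme heights of the active agents at time $n$. Let the \emph{leader} $i_n$ be a lowest agent and let $k_n\neq i_n$ be a highest one, with ties broken by index. Given $q\geq1$, set
\begin{equation}\label{eq:mass}
m_i^{n+1}=(1-\eta_i^n)m_i^n\quad(i\neq i_n),\qquad
m_{i_n}^{n+1}=m^n_{i_n}+\sum_{i\neq i_n}\eta_i^nm_i^n,\qquad
\eta_i^n=\Big(\frac{F(x_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}}\Big)^q.
\end{equation}
We read $0/0$ as $0$, except that always $\eta^n_{k_n}=1$. Agent $k_n$ is then removed. From time $N-1$ on there is a single agent, which keeps all the mass. The relative masses are $\tm_i^{n+1}=m_i^{n+1}/\max_jm_j^{n+1}$.

\smallskip\noindent
{\bf The random direction}. An agent at a critical point stays there. An agent at any other point $x$, with relative mass $\tm=\tm_i^{n+1}$, draws the unit vector
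\begin{equation}\label{eq:dir}
v=r\,\nu(x)+\sqrt{1-r^2}\,\omega,\qquad \nu(x):=-\frac{\nabla F(x)}{|\nabla F(x)|},\qquad
r\sim\mathcal U\big[\cos\theta+(1-\cos\theta)\tm,\ 1\big].
\end{equation}
Here $\omega$ is a uniformly distributed unit vector orthogonal to $\nu(x)$. Given the past, all draws are independent. Note that $r\geq\max\{\cos\theta,\tm\}$. The choice $\theta=60^\circ$ is SBRD, and $\theta=0$ is SBGD.

\smallskip\noindent
{\bf The step size}. Fix $\lambda,\gamma\in(0,1)$ and a first trial step $h_0>0$. The agent moves to $x^+=x+h|\nabla F(x)|v$, where $h$ is the first of $h_0,\gamma h_0,\gamma^2h_0,\dots$ that passes the Armijo test \cite{Armijo}
\begin{equation}\label{eq:armijo}
F\big(x+h|\nabla F(x)|v\big)\leq F(x)-\tfrac12\lambda\tm\, h|\nabla F(x)|^2 .
\end{equation}
As in the analysis of \cite{TZ}, we leave out the tolerances that an implementation uses for merging agents, discarding small masses and stopping.

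\smallskip\noindent
{\bf The assumptions}. The swarm starts in a sublevel set $\Omega=\{F\leq E\}$, where $E>F_*:=\min F$. We assume that
\begin{equation}\label{eq:A}
F\in C^2(\R^d),\quad \Omega\text{ is compact},\quad D^2F\text{ is invertible at every critical point in }\Omega .
\end{equation}
The set $Z$ of these critical points is then finite, and we write $\delta(x):=\min\{1,\dist(x,Z)\}$. An initial swarm in $\Omega$ is called \emph{$\sigma$-spread} if
\begin{equation}\label{eq:spread}
\frac1N\sum_i\eta_i^0\geq\sigma\qquad\text{and}\qquad \#\{i:\ \delta(x_i^0)\geq\sigma\}\geq\sigma N .
\end{equation}
Thus some mass changes hands in the first iteration, and not nearly all agents start next to a critical point. The whole swarm may well lie in the basin of one poor local minimizer.

\subsection{Why $45^\circ$ is the critical opening}
Our main result, Theorem \ref{thm:main}, assumes \eqref{eq:A}, \eqref{eq:spread}, $\theta>45^\circ$ and $\gamma>\frac12$. It states that for all large $N$ and $h_0$,
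\begin{equation}\label{eq:main}
\mathbb P\big(\text{the leader converges to a global minimizer}\big)\geq1-e^{-cN\min\{N,\log h_0\}} .
\end{equation}
Theorem \ref{thm:trap} gives the converse. If
\begin{equation}\label{eq:narrow}
\tan^2\theta<\gamma(2-\lambda)-1,
\end{equation}
then there is a quartic loss satisfying \eqref{eq:A}, and an open set of initial positions, for which the probability in \eqref{eq:main} is zero for all $N$ and $h_0$. Every $\theta<45^\circ$ satisfies \eqref{eq:narrow} when $\gamma$ is near $1$ and $\lambda$ is small. For the values $\gamma=0.9$, $\lambda=0.2$ used in \cite{TZ}, condition \eqref{eq:narrow} covers all openings up to $38^\circ$. At these values, therefore, SBRD is a global optimizer in the sense of \eqref{eq:main} and SBGD is not. The same example shows that the order of the exponent in \eqref{eq:main} cannot be improved.

The mechanism is geometric. An agent near a local minimizer still tests distant points, because backtracking begins with $h_0$. But it can jump to lower ground only if that ground lies in its cone, whose axis is dictated by the gradient. In a narrow valley the axis may point across the valley forever. When $\theta>45^\circ$ the following alternative holds:
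\begin{quote}
\emph{either the target lies in the cone, or some direction in the cone leads away from it.}
\end{quote}
A descending agent is confined to a bounded set. Hence the target is in view from the reachable position that is \emph{farthest} from it. The condition $\gamma>\frac12$ lets the agent step over the local minimizer, so that this position is not the minimizer itself. The mass transfer keeps a fixed fraction of the agents light long enough to find such a route.

\smallskip\noindent
{\bf Related work}. The closest global result for swarms with mass is that of Ding, Guerra, Li and Tadmor \cite{DGLT}. They add mass-dependent Brownian motion to a continuous-time model and pass to the mean-field limit. For consensus-based optimization, global convergence is known in the mean-field limit \cite{FKR}, and for a rescaled model without a support condition on the initial data \cite{HKS}. For the discrete algorithm it is known up to errors polynomial in $1/N$ and in the time step \cite{BRV}. All these dynamics allow uphill moves.

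The idea that a monotone method can escape by a lucky long jump is classical in random search \cite{SW,IHR}; see also \cite{GMRV}. These results rely on sampling that can reach the whole space. In SBRD more than half of all directions are forbidden at each step, and Theorem \ref{thm:trap} shows that such a restriction can be fatal. A massless agent with $\gamma\approx1$ resembles a stochastic billiard with bounded reflection angles \cite{MVW}, and our trap is a relative of the zigzag of steepest descent \cite{Akaike}. We also use the standard device of studying a random process through a deterministic control system \cite[Chapter 7]{MT}.

Our constants come from compactness. They are not explicit, and should be expected to deteriorate at least exponentially with $d$, cf.\ \cite{NY}. In particular, we do not predict the success rates measured in \cite{TZ} with $h_0=1$.

\section{A light agent near a critical point. The quadratic model}\label{sec:model}

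In this section and the next, $45^\circ<\theta<90^\circ$ and $\frac12<\gamma<1$. We first study a massless agent on a quadratic loss, and we choose its directions ourselves.

\subsection{Regular moves}
Fix an invertible symmetric matrix $A$ and let $Q(y)=\frac12\ip{Ay}{y}$. Fix also a grid of step sizes $\Lambda=a\gamma^{\Z}$, $a>0$, and a finite set $V\subset\Sp$ of directions to be avoided. For $y\neq0$ the open cone of directions is
\[
\cC(y):=\{v\in\Sp:\ \ip{-Ay}{v}>|Ay|\cos\theta\}.
\]
If $v\in\cC(y)$ and $\ip{Av}{v}>0$, then $Q(y+h|Ay|v)-Q(y)$ is negative for $0<h<H(y,v)$ and positive for $h>H(y,v)$, where
\[
H(y,v):=\frac{2\ip{-Ay}{v}}{|Ay|\,\ip{Av}{v}} .
\]
Let $h$ be the largest element of $\Lambda$ strictly below $H(y,v)$, and put $y^+=y+h|Ay|v$. We call such a $v$ \emph{regular} at $y$, and $y\mapsto y^+$ a \emph{regular move}, if $H(y,v)\notin\Lambda$, $v\notin V$ and $y^+\neq0$. In that case $h>\gamma H(y,v)$. We use two properties.

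\begin{itemize}
\item[(R1)] Regular directions are dense in $\{v\in\cC(y):\ip{Av}{v}>0\}$. Indeed, if $H(y,\cdot)$ were equal to $h$ on an open set, then $2\ip{-Ay}{v}=h|Ay|\ip{Av}{v}$ on the whole sphere, by analyticity. This is impossible, since the left side is odd and non-zero and the right side is even.
\item[(R2)] If $v$ is regular at $y$, then $v'$ is regular at $ty'$, with the same $h$, for all $(y',v')$ near $(y,v)$ and all $t>0$.
\end{itemize}

Let $\cR(y)$ consist of $y$ and all points reached from it by finitely many regular moves. By (R2), $\cR(ty)=t\cR(y)$ for $t>0$, and $\overline{\cR(y)}\setminus\{0\}$ is invariant under regular moves.

\begin{lemma}\label{lem:45}
If $e\in\Sp\setminus\cC(y)$, then $\ip{v}{e}<0$ for some $v\in\cC(y)$.
\end{lemma}

\begin{proof}
The angle $\alpha$ between $e$ and the axis of the cone is at least $\theta$. A great circle through $e$ and the axis contains points of $\cC(y)$ whose angle with $e$ is arbitrarily close to $\min\{\alpha+\theta,180^\circ\}\geq2\theta>90^\circ$.
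\end{proof}

One step lands on a sphere. The next lemma shows that two steps fill an open set.

\begin{lemma}\label{lem:two}
Let $x\in\R^d$, $t>0$, and let $g$ be a positive $C^1$ function on an open set $U$. For every $v_1\in\Sp$ with $x+tv_1\in U$, the map
\[
\Phi(v_1,v_2)=x+tv_1+g(x+tv_1)v_2
\]
is a submersion at $(v_1,v_2)$ for almost every $v_2\in\Sp$.
\end{lemma}

\begin{proof}
The derivatives in $v_2$ span $v_2^\perp$. Fix a unit vector $w\perp v_1$. The derivative in $v_1$ along $w$ has the component $t\big(\ip{w}{v_2}+\ip{\nabla g(x+tv_1)}{w}\big)$ along $v_2$. It vanishes only when $v_2$ lies in an affine hyperplane.
\end{proof}

\subsection{Local minima --- aiming at a distant point}
We show that the agent can reach a position from which a prescribed vector is one of its trial displacements.

\begin{proposition}\label{prop:min}
Let $A$ be positive definite. For all non-zero $y_0,b\in\R^d$ there exist $y\in\cR(y_0)$ and $h\in\Lambda$ such that $b/|b|\in\cC(y)$ and $h|Ay|=|b|$.
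\end{proposition}

\begin{proof}
Put $e=b/|b|$. Since $Q$ decreases along regular moves, $\overline{\cR}:=\overline{\cR(y_0)}$ is compact.

\emph{Step 1: passing behind the minimizer.} Let $\bar y$ be a point of $\overline\cR$ of maximal norm, and let $u=-\bar y/|\bar y|$. If $u\notin\cC(\bar y)$, then Lemma \ref{lem:45} and (R1) give a regular $v$ with $\ip{v}{\bar y}>0$. This yields $|\bar y^+|>|\bar y|$, which is impossible. Hence $u\in\cC(\bar y)$. As a regular $v$ tends to $u$, the length of the move satisfies
\[
|\bar y^+-\bar y|>\gamma H(\bar y,v)|A\bar y|\longrightarrow 2\gamma|\bar y|>|\bar y| .
\]
Thus, if $\ip{\bar y}{e}>0$, then $\ip{\bar y^+}{e}<0$ for regular $v$ near $u$. If $\ip{\bar y}{e}=0$, the same holds for a regular $v$ near $u$ with $\ip{v}{e}<0$. In all cases $\ip{\cdot}{e}$ takes a negative value on $\overline\cR$.

\emph{Step 2: the direction.} Let $\hat y$ minimize $\ip{\cdot}{e}$ on $\overline\cR$. By Step 1, $\hat y\neq0$. If $e\notin\cC(\hat y)$, then Lemma \ref{lem:45} and (R1) give a regular move that lowers $\ip{\cdot}{e}$ further. Hence $e\in\cC(\hat y)$. This is an open condition, so $e\in\cC(y)$ for some $y\in\cR(y_0)$. This conclusion holds for every starting point $y_0\ne0$.

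\emph{Step 3: the distance.} We claim that there is $\kappa>1$ such that every set $\cR(y)$ contains a radial segment $[1,\kappa]y':=\{ty':1\leq t\leq\kappa\}$. Given a unit vector $y$, choose a regular move from it. By (R1), (R2) and Lemma \ref{lem:two} with $g=h|A\,\cdot\,|$, we can choose a second regular move at which the end point is a submersion as a function of the two directions. By the implicit function theorem and (R2), one fixed ball is then contained in $\cR(\tilde y)$ for all $\tilde y$ near $y$. The claim follows by compactness of the sphere and scaling.

Iterating the claim, $\cR(y_0)$ contains a segment $[1,\kappa^j]y_j$ for every $j$. Take $\kappa^j\geq1/\gamma$. Step 2, applied to $y_j$, gives $y'\in\cR(y_j)$ with $e\in\cC(y')$. By scaling, $[1,1/\gamma]y'\subset\cR(y_0)$. On this segment the cone is constant, and $|b|/|Ay|$ takes a value in $\Lambda$.
\end{proof}

\subsection{Saddles and maxima --- finding negative curvature}

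\begin{proposition}\label{prop:saddle}
Let $A$ have a negative eigenvalue. For every $y_0\neq0$ there exist $y\in\cR(y_0)$ and $v\in\cC(y)\setminus V$ such that $\ip{Av}{v}<0$.
\end{proposition}

\begin{proof}
Suppose not. Let $\cM$ be the closure of $\bigcup_{t>0}t\cR(y_0)$ in $\R^d\setminus\{0\}$. It is invariant under regular moves, and $\ip{Av}{v}\geq0$ for all $y\in\cM$ and $v\in\cC(y)$. The inequality is in fact strict: if $Q(v)=0$, then $Q(v-sAv)<0$ for small $s>0$, and $\cC(y)$ is open.

Write $y=y_++y_-$ according to the positive and negative spectral subspaces of $A$. Let $y\in\cM$ maximize the scale-invariant ratio
\[
\varrho(y)=\frac{|Q(y_-)|}{Q(y_+)+|Q(y_-)|}.
\]
The maximum is positive, because from a point with $y_-=0$ there is a regular move with $v_-\neq0$. Put $g=Ay$, so that $g_-\neq0$. The direction $-g_-/|g_-|$ has negative curvature and therefore lies outside $\cC(y)$. This means $|g_-|\leq|g|\cos\theta$, whence
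\[
|g_+|\geq|g|\sin\theta>|g|\cos\theta .
\]
It follows that the directions
\[
v_s=-\cos s\,\frac{g_+}{|g_+|}+\sin s\,\frac{g_-}{|g_-|}
\]
belong to $\cC(y)$ for small $s\geq0$. We have $\ip{-g}{v_s}=|g_+|-s|g_-|+O(s^2)$ and $\ip{Av_s}{v_s}=\ip{Av_0}{v_0}+O(s^2)$. So $H(y,v_s)$ is strictly decreasing near $s=0$. For small $s>0$ the direction $v_s$ is therefore regular, and its step size $h$ is the largest element of $\Lambda$ strictly below $H(y,v_0)$. Letting $s\downarrow0$ gives $y':=y+h|g|v_0\in\cM$, with $y'_-=y_-$ and $Q(y')<Q(y)$. Hence $\varrho(y')>\varrho(y)$, a contradiction.
\end{proof}

\section{Global convergence and error analysis}\label{sec:conv}

We return to a loss satisfying \eqref{eq:A}. Let $D$ be the diameter of $\Omega$, and let $L\geq1$ bound $\|D^2F\|$ within distance $\max_\Omega|\nabla F|$ of $\Omega$. Since $r\geq\max\{\cos\theta,\tm\}$, Taylor's formula shows that every $h\leq(\cos\theta)/L$ passes the test \eqref{eq:armijo}. Moreover, a step that passes the test ends in $\Omega$. Thus, for $h_0\geq1$, the accepted step size satisfies
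\begin{equation}\label{eq:hbounds}
h_-:=\frac{\gamma\cos\theta}{L}\leq h\leq\frac{D}{|\nabla F(x)|}.
\end{equation}
We write $h_0\in a\gamma^\Z$ with $a\in[\gamma,1]$. We also fix a level $F_1\in(F_*,E]$ such that all critical points in $\{F\leq F_1\}$ are global minimizers.

\subsection{A uniform descent property for light agents}
An \emph{$\eps$-plan of length $\ell$} is a rule that runs for at most $\ell$ consecutive steps. At each step it looks at the positions visited since it began, and names a unit vector $w$ whose angle with $\nu$ at the current position is at most $\theta-\eps$. The agent \emph{follows} the plan if $\tm\leq\eps$ and $|v-w|<\eps$ at each of these steps. The masses are otherwise arbitrary, and a plan needs to be defined only as long as it is followed. Plans are a device of the proof and play no part in the algorithm. Those below are selected through finite open covers, so they depend measurably on the starting point. Decreasing $\eps$ preserves their conclusions.

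The test \eqref{eq:armijo} guarantees no gain to a massless agent, so an argument is needed even away from critical points.

\begin{lemma}\label{lem:away}
For every $\rho>0$ there are $\eps,\Delta>0$ with the following property. If $h_0\geq1$, $x\in\Omega$ and $\dist(x,Z)\geq\rho$, then there is an $\eps$-plan of length $2$ from $x$ such that any agent following it lowers $F$ by at least $\Delta$.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $(x,a)$ near a fixed pair $(\bar x,\bar a)$. For $v_1,v_2\in\Sp$ and $j,k\in\Z$ put
\[
x_j=\bar x+\bar a\gamma^j|\nabla F(\bar x)|v_1,\qquad x_{jk}=x_j+\bar a\gamma^k|\nabla F(x_j)|v_2 .
\]
The level set $\{F=F(\bar x)\}$ is a hypersurface outside $Z$, so it is a null set. Its preimage under a submersion is null as well. By Lemma \ref{lem:two} and Fubini's theorem, almost every $v_1$ has two properties. First, no $x_j$ lies in $Z$. Second, whenever $x_j\in\Omega$, we have $F(x_{jk})\neq F(\bar x)$ for all $k$ and almost every $v_2$. Fix such a $v_1$ at angle less than $\theta$ from $\nu(\bar x)$. For each $x_j\in\Omega$, fix such a $v_2=v_{2,j}$ at angle less than $\theta$ from $\nu(x_j)$.

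The plan names $v_1$ and then, if the first step size was $a\gamma^j$, it names $v_{2,j}$. Let $(x,a)$ be close to $(\bar x,\bar a)$ and let $\eps$ be small. By \eqref{eq:hbounds} only finitely many $j$ can occur. Those with $x_j\notin\Omega$ cannot occur, since $\Omega$ is closed. For each of the others $\nabla F(x_j)\neq0$, so only finitely many $k$ can occur. The agent therefore ends as close as we wish to one of finitely many points $x_{jk}$, none of which has height $F(\bar x)$. Its height changes by at least some $\Delta>0$, and it cannot increase.
\end{proof}

\begin{lemma}\label{lem:near}
Let $z\in Z$ with $F(z)>F_*$. There are $\rho,\eps,K>0$ and $\ell\in\mathbb N$ with the following property. If $x\in\Omega$ and $K/h_0\leq|x-z|<\rho$, then there is an $\eps$-plan of length $\ell$ from $x$ such that any agent following it ends at distance at least $\rho$ from $Z$.
\end{lemma}

\begin{proof}
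Take $z=0$, $A=D^2F(0)$ and $V=\{z'/|z'|:z'\in Z\setminus\{0\}\}$. If $A$ is positive definite, choose $b$ in the non-empty open set $\{F<F(0)\}$ with $b/|b|\notin V$. Write $x=sy$ with $s\in\gamma^\Z$ and $\gamma\leq|y|\leq1$. By compactness, it suffices to treat $(y,a)$ near a fixed pair $(y_0,\bar a)$, with $s$ small and $h_0s$ large.

Apply Proposition \ref{prop:saddle} or \ref{prop:min} with $\Lambda=\bar a\gamma^\Z$. We obtain regular moves $y_0\mapsto\dots\mapsto y_J$, with directions $w_j$ and step sizes $\bar a\gamma^{l_j}$ for $j<J$. We also obtain a last direction $w_J\in\cC(y_J)\setminus V$ such that one of the following holds:
\begin{itemize}
\item[(a)] $\ip{Aw_J}{w_J}<0$;
\item[(b)] $A$ is positive definite and $\bar a\gamma^{l_J}|Ay_J|w_J=b$ for some $l_J\in\Z$.
\end{itemize}
Choose $\tau>0$, smaller than $|b|$ in case (b), such that for all $j\leq J$, $|x'|\leq\tau$ and unit $v$ with $|v-w_j|\leq\tau$:
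\begin{itemize}
\item[(i)] on $[0,\tau]$, the second derivative of $t\mapsto F(x'+tv)$ has the sign of $\ip{Aw_j}{w_j}$;
\item[(ii)] the ray $\{x'+tv:t\geq0\}$ stays at distance at least $\tau$ from $Z\setminus\{0\}$.
\end{itemize}
Call a step \emph{long} if its length is at least $\gamma\tau$. The plan names $w_0,w_1,\dots,w_J$ in turn, and stops after the first long step.

We claim that, until a long step occurs, the $j$th position is $sy_j'$ with $y'_j$ as close as we wish to $y_j$, provided $(y,a)$ is close to $(y_0,\bar a)$ and $s,\eps$ are small. We argue by induction on $j$. At such a position $h_0|\nabla F|>D$, because $h_0s$ is large. Step sizes above $h_0$ would then fail \eqref{eq:armijo}, so backtracking selects the largest element of the full grid $a\gamma^\Z$ that passes. Put
\[
F_s(y):=\frac{F(sy)-F(0)}{s^2}.
\]
The test \eqref{eq:armijo} for $F$ at $sy'_j$ is the test for $F_s$ at $y'_j$, with the same $h$. Also $F_s\to Q$ in $C^1_{\rm loc}$ as $s\to0$. For $j<J$ the move is regular, so $h=a\gamma^{l_j}$ passes and $h/\gamma$ fails. By the convexity in (i), all larger steps of length at most $\tau$ fail too. Hence the step is either long or has size $a\gamma^{l_j}$. This proves the claim.

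If the agent reaches $j=J$, its next step is long. In case (a), the concavity in (i) and $r\geq\tm$ show that every step of length at most $\tau$ passes, and the grid contains one of length in $(\gamma\tau,\tau]$. In case (b), the grid contains $h=a\gamma^{l_J}/s$. Its trial point $sy'_J+a\gamma^{l_J}|\nabla F_s(y_J')|v$ is close to $b$, while the right side of \eqref{eq:armijo} is $F(0)+O(s)$. Since $F(b)<F(0)$, this step size passes, and the accepted one is at least as large.

Finally, for small $s$ the long step starts within $\gamma\tau/2$ of $0$. By (ii), it ends at distance at least $\gamma\tau/2$ from $Z$.
\end{proof}

Together, the two lemmas give a gain that does not degenerate near local minima.

\begin{proposition}\label{prop:descent}
There are $\eps,\Delta,p>0$, $K\geq1$, $\ell\in\mathbb N$ and $0<m_*\leq\min\{\eps,\frac12\}$, all independent of $h_0$, such that the following holds. If $x\in\Omega$, $F(x)\geq F_1$ and $h_0\delta(x)\geq K$, then there is an $\eps$-plan of length $\ell$ from $x$ such that any agent following it lowers $F$ by at least $\Delta$. At each step of the plan, an agent with $\tm\leq m_*$ follows it with probability at least $p$.
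\end{proposition}

\begin{proof}
Take $\rho$ so small that Lemma \ref{lem:near} holds with it for all $z\in Z$ with $F(z)>F_*$, and that $F<F_1$ within distance $\rho$ of the global minimizers. If $\dist(x,Z)<\rho$, use the plan of Lemma \ref{lem:near} and then that of Lemma \ref{lem:away}. Otherwise use the latter alone. Choose $m_*$ with $\cos\theta+(1-\cos\theta)m_*\leq\cos(\theta-\eps)$. For $\tm\leq m_*$, the law \eqref{eq:dir} dominates a fixed measure, up to rotation, whose support is the cap of opening $\theta-\eps$. By compactness, the $\eps$-balls centered in this cap have measure at least some $p>0$.
\end{proof}

The proposition is of no use once an agent is within $K/h_0$ of $Z$. The next lemma shows that this is unlikely to happen quickly.

\begin{lemma}\label{lem:moment}
There is $C_0\geq3$, independent of $h_0$, such that an agent at $x\in\Omega\setminus Z$ with $\tm\leq\frac12$ satisfies $\mathbb E\big[\delta(x^+)^{-1/2}\big]\leq C_0\,\delta(x)^{-1/2}$.
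\end{lemma}

\begin{proof}
Let $0<t\leq\frac12$. If $\delta(x^+)\leq t\delta(x)$, then $|x^+-z|\leq t|x-z|$ for some $z\in Z$. The angle between $v$ and $z-x$ is then at most $\arcsin t\leq2t$. For each $z$ this confines $r=\ip{v}{\nu(x)}$ to an interval of length $4t$. The density of $r$ is at most $2/(1-\cos\theta)$, so
\[
\mathbb P\big(\delta(x^+)\leq t\delta(x)\big)\leq\frac{8\,\#Z}{1-\cos\theta}\,t .
\]
Integrating this tail bound proves the lemma.
\end{proof}

\subsection{Convergence to the global minimum}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $F$ satisfy \eqref{eq:A}. Consider the iterations \eqref{eq:mass}--\eqref{eq:armijo} with
\[
45^\circ<\theta<90^\circ,\qquad \tfrac12<\gamma<1,\qquad 0<\lambda<1,\qquad q\geq1 .
\]
For every $\sigma\in(0,1)$ there are constants $c\in(0,1)$, $\bar N$ and $\bar h$, depending only on $F,E,\theta,\gamma,\lambda,\sigma$, with the following property. Let $N\geq\bar N$, $h_0\geq\bar h$, and let the initial swarm in $\Omega$ be $\sigma$-spread. Then, with probability at least
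\[
1-\exp\big(-cN\min\{N,\log h_0\}\big),
\]
the leader converges to a global minimizer of $F$, and
\begin{equation}\label{eq:rate}
F^n_{\min}-F_*\leq(E-F_*)(1-c)^{n-N}\qquad\text{for all }n\geq N .
\end{equation}
\end{theorem}

\begin{proof}
With the constants of Proposition \ref{prop:descent} and Lemma \ref{lem:moment}, set
\[
M=\min\{N,\log h_0\},\qquad \kappa=\min\Big\{m_*\sigma,\ \frac\sigma4,\ \frac1{8\log C_0}\Big\},\qquad B=\Big\lfloor\frac{\kappa M}{\ell}\Big\rfloor,\qquad T=\ell B .
\]
We may assume that $M$ is as large as needed. We shall bound the probability that $F^T_{\min}\geq F_1$.

\emph{Step 1: many agents stay light.} Call an agent \emph{fresh} at time $n$ if it is none of $i_0,\dots,i_n$, $k_0,\dots,k_n$. An agent $i\notin\{i_0,\dots,i_n\}$ has received no mass, so $m_i^{n+1}\leq(1-\eta_i^0)/N$. By \eqref{eq:spread}, these agents together hold at most $1-\sigma$. Hence one of the past or present leaders holds at least $\sigma/(n+1)$. Every agent that is fresh at a time $n<T$ therefore has
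\[
\tm_i^{n+1}\leq\frac{n+1}{\sigma N}\leq m_* .
\]
Call $i$ an \emph{explorer} if $\delta(x_i^0)\geq\sigma$ and $i$ is fresh at time $T-1$. Since $2T\leq\sigma N/2$, there are at least $\sigma N/2$ explorers. An explorer \emph{stalls} if $h_0\delta(x_i^n)<K$ for some $n<T$. Put $N'=\lceil\sigma N/4\rceil$. Either $N'$ explorers stall, or $N'$ explorers do not. In the next two steps we fix a set $I$ of $N'$ agents with $\delta(x_i^0)\geq\sigma$.

\emph{Step 2: explorers that stall.} Let $T_i$ be the first time $n$ at which $i$ is not fresh or $h_0\delta(x_i^n)<K$. Put
\[
U_n=\prod_{i\in I}\delta\big(x_i^{\min\{n,T_i\}}\big)^{-1/2}.
\]
The masses $m_i^{n+1}$ and the events $\{T_i>n\}$ are determined by the positions up to time $n$. Given these positions, the agents draw their directions independently. Lemma \ref{lem:moment} thus gives $\mathbb EU_{n+1}\leq C_0^{N'}\mathbb EU_n$ for $n<T$. If all agents of $I$ are explorers that stall, then $U_T\geq(h_0/K)^{N'/2}$. Since $C_0^T\leq h_0^{1/8}$, Markov's inequality bounds the probability of this event by
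\begin{equation}\label{eq:stall}
\Big(C_0^T\sqrt{\frac{K}{\sigma h_0}}\Big)^{N'}\leq h_0^{-N'/4}\qquad\text{for }h_0\geq(K/\sigma)^4 .
\end{equation}

\emph{Step 3: explorers that do not stall.} Divide the first $T$ steps into $B$ blocks of length $\ell$. At the start of each block, assign the plan of Proposition \ref{prop:descent} to every fresh agent that satisfies its hypotheses. Put $O_i^n=0$ if agent $i$ is fresh at time $n$, has followed an unfinished plan so far, and fails to follow it at this step. Put $O_i^n=1$ otherwise. Given the past, the variables $O_i^n$, $i\in I$, are independent, and each equals $1$ with probability at least $p$. After thinning with auxiliary independent coins, the array $(O_i^n)_{i\in I,\,n<T}$ therefore dominates an array of independent Bernoulli variables with mean $p$.

Suppose that $F^T_{\min}\geq F_1$ and that all agents of $I$ are explorers that do not stall. Each of them receives a plan in every block, and descends by at least $\Delta$ in every block in which all its $O_i^n$ equal $1$. So each has at most $(E-F_*)/\Delta$ such blocks. For large $M$ this number is at most $Bp^\ell/2$. By Chernoff's bound for the binomial law with parameters $B$ and $p^\ell$, the event has probability at most
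\begin{equation}\label{eq:nostall}
\exp\big(-N'Bp^\ell/8\big).
\end{equation}
Summing \eqref{eq:stall} and \eqref{eq:nostall} over at most $2^N$ sets $I$, we obtain for large $M$
\[
\mathbb P\big(F^T_{\min}\geq F_1\big)\leq2^N\Big(h_0^{-N'/4}+e^{-N'Bp^\ell/8}\Big)\leq e^{-cNM}.
\]

\emph{Step 4: the last agent.} Suppose that $F^T_{\min}<F_1$. The current leader is never removed, so $F^n_{\min}$ does not increase. For $n\geq N-1$ a single agent is left. It lies in $\{F<F_1\}$ and has $\tm=1$. All critical points in the compact set $\{F\leq F_1\}$ are non-degenerate global minimizers, so $|\nabla F|^2\geq\mu(F-F_*)$ there for some $\mu>0$. By \eqref{eq:armijo} and \eqref{eq:hbounds}, the positions $x^n$ of this agent satisfy
\[
F(x^n)-F(x^{n+1})\geq\tfrac12\lambda h_-|\nabla F(x^n)|^2\geq\tfrac12\lambda h_-\mu\,\big(F(x^n)-F_*\big).
\]
This gives \eqref{eq:rate}, after decreasing $c$. It also shows that $|\nabla F(x^n)|$ decays geometrically. The step lengths are at most $h_0|\nabla F(x^n)|$, so $x^n$ converges, and its limit has height $F_*$.
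\end{proof}

\begin{remark}[Random initial data]\label{rem:iid}
Let the initial positions be drawn independently from any probability density on $\Omega$. Since $Z$ and the level sets of $F$ are null, there are $s<t$ and $\rho>0$ such that $\{F\leq s\}$, $\{F\geq t\}$ and $\{\delta\geq\rho\}$ all have positive probability. Except with probability exponentially small in $N$, each of these sets receives a fixed fraction of the agents. The swarm is then $\sigma$-spread, with $\sigma$ independent of $N$.
\end{remark}

\begin{remark}[The class of losses]
If $F\in C^2$ grows superlinearly, then $F+\ip{\xi}{\cdot}$ satisfies \eqref{eq:A} at every level for almost every $\xi$, by Sard's theorem applied to $\nabla F$. The Styblinski--Tang and Rastrigin benchmarks of \cite{TZ} satisfy \eqref{eq:A} in every dimension without a tilt, since they are coercive sums of one-variable Morse functions. For Rastrigin, a degenerate critical point of $s^2-10\cos2\pi s$ would have $\cos2\pi s=-1/(20\pi^2)$ and hence $|s|=31.415\ldots$, where in fact $\cos 2\pi s<-0.8$. The Ackley function is not $C^2$ at its minimizer and is not covered.
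\end{remark}

\section{Narrow cones. Sharpness of the angle and of the exponent}\label{sec:trap}

Write $x=(x_1,u)\in\R\times\R^{d-1}$. For small $\zeta>0$, consider a narrow valley whose floor is the Styblinski--Tang double well,
\begin{equation}\label{eq:valley}
F(x)=\zeta\phi(x_1)+\tfrac12|u|^2,\qquad \phi(s)=\tfrac12(s^4-16s^2+5s),\qquad E=-20\zeta .
\end{equation}
The set $\Omega$ has two components, $\Omega_\pm\subset\{1<\pm x_1<5\}$. Each contains one critical point $z_\pm$, a non-degenerate minimizer, so \eqref{eq:A} holds. Since $\phi\geq-32$ on $[0,\infty)$ and $\phi(-3)=-39$, we have $F\geq F_*+7\zeta$ on $\Omega_+$. To leave $\Omega_+$, an agent must make a step of length greater than $2$. On $\Omega$ we have $|\nabla F|=O(\sqrt\zeta)$.

Assume that $\beta_0:=\gamma(2-\lambda)-1>0$. Fix angles $0\leq\theta_0<\vartheta<45^\circ$ with $\tan^2\vartheta<\beta_0$, and let
\begin{equation}\label{eq:T}
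\cT:=\big\{x\in\Omega_+:\ |\nabla_uF(x)|>|\partial_1F(x)|\tan\vartheta\big\}.
\end{equation}
This set has non-empty interior. It consists of the points of $\Omega_+$ where the gradient makes an angle greater than $\vartheta$ with the axis of the valley. The constants in $O(\cdot)$ below depend only on $\gamma,\lambda,\theta_0,\vartheta$.

\begin{lemma}\label{lem:trap}
Put $h_+=3/\sin^2(\vartheta-\theta_0)$, and let $\zeta$ be small enough. If $h_0\leq h_+$, no agent leaves $\Omega_+$. If $h_0>h_+$, an agent at $x\in\cT$ whose direction makes an angle at most $\theta_0$ with $\nu(x)$ moves to a point of $\cT$, whatever its mass.
\end{lemma}

\begin{proof}
A step with $h\leq h_+$ has length $O(\sqrt\zeta)$, which proves the first statement. For the second, put $G=\nabla F(x)$ and $\nu=\nu(x)$, and write $v=(v_1,v_u)$. Reversing the first axis if necessary, we have $\nu_1=\sin\chi$ and $v_1=\sin\psi$, where $0\leq\chi<90^\circ-\vartheta$ and $|\psi-\chi|\leq\theta_0$. Hence $|v_u|=\cos\psi\geq\sin(\vartheta-\theta_0)$. As long as the first coordinate of the trial point lies in $[-6,6]$, Taylor's formula gives
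\begin{equation}\label{eq:taylor}
F(x)-F(x+h|G|v)=hr|G|^2\Big(1-\frac{h}{H_0}\big(1+O(\zeta)\big)\Big),\qquad H_0:=\frac{2r}{\cos^2\psi}=\frac{2\ip{\nu}{v}}{1-v_1^2}.
\end{equation}
This applies to the accepted step, which ends in $\Omega$. Therefore $h\leq H_0(1+O(\zeta))\leq h_+$, and $x^+\in\Omega_+$. Since $h<h_0$, the step size $h/\gamma$ was tried and rejected. That step also has length $O(\sqrt\zeta)$. So \eqref{eq:taylor} and $\tm\leq r$ give $h/\gamma\geq(1-\lambda/2)H_0(1+O(\zeta))$. Altogether,
\[
h=\frac{(1+\beta)r}{\cos^2\psi}+O(\zeta)\qquad\text{for some }\beta\in[\beta_0,1].
\]
The new gradient is therefore
\[
\frac{\nabla F(x^+)}{|G|}=\widehat G+O(\zeta),\qquad \widehat G:=-\nu+\frac{(1+\beta)r}{\cos^2\psi}\,(0,v_u).
\]
We have $\widehat G_1=-\sin\chi$ and $\ip{\widehat G}{v}=\beta r$. It follows that $|\widehat G_u|\cos\psi\geq\beta r+\sin\chi\sin\psi$, and hence
\[
\big(|\widehat G_u|-|\widehat G_1|\tan\vartheta\big)\cos\psi\geq\beta r-\frac{\sin\chi\,\sin(\vartheta-\psi)}{\cos\vartheta}.
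\]
Now $r\geq\cos\vartheta$. Also $|\vartheta+\chi-\psi|\leq2\vartheta$, so that
\[
\sin\chi\,\sin(\vartheta-\psi)\leq\tfrac12\big(1-\cos(\vartheta+\chi-\psi)\big)\leq\sin^2\vartheta .
\]
We conclude that $|\widehat G_u|-|\widehat G_1|\tan\vartheta\geq(\beta_0-\tan^2\vartheta)\cos\vartheta>0$. For small $\zeta$ this margin absorbs the error $O(\zeta)$, so $x^+\in\cT$.
\end{proof}

\begin{theorem}\label{thm:trap}
Let $d\geq2$, $q\geq1$ and $0\leq\theta<90^\circ$. Let $\gamma,\lambda\in(0,1)$ satisfy $\beta_0=\gamma(2-\lambda)-1>0$. There are $\zeta$, $\vartheta$ and $C$ such that the following holds for the loss \eqref{eq:valley}, for every $N$, and for every swarm that starts in the set $\cT$ of \eqref{eq:T}.
\begin{itemize}
\item[(i)] If $\tan^2\theta<\beta_0$, then for every $h_0>0$ and every outcome of the random draws, the swarm never leaves $\Omega_+$. In particular, $F^n_{\min}\geq F_*+7\zeta$ for all $n$.
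\item[(ii)] For any $\theta$ and every $h_0\geq2$, the probability that the swarm never leaves $\Omega_+$ is at least $\exp\big(-CN\min\{N,\log h_0\}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\tan^2\theta<\beta_0$, both statements follow from Lemma \ref{lem:trap} with $\theta_0=\theta$. Otherwise choose $\theta_0>0$ so small that $\tan^2\theta_0<\beta_0$ and $\cos\theta_0\geq\frac12(1+\cos\theta)$. By the lemma we may assume $h_0>h_+$. Call a step from $x\in\cT$ \emph{tame} if its angle with $\nu(x)$ is at most $\theta_0$ and it lowers $F$ by at least $c_0|\nabla F(x)|^2$. Tame steps end in $\cT$. We claim that, for suitable $c_0,p_0>0$ independent of $h_0$, every step from $\cT$ is tame with probability at least $p_0$.

If $\tm\geq\frac12$, the gain follows from \eqref{eq:armijo} and \eqref{eq:hbounds}, whose derivation holds for every $\theta$. The angle is at most $\theta_0$ with probability at least $(1-\cos\theta_0)/(1-\cos\theta)$.

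If $\tm<\frac12$, the law of $v$ dominates a fixed measure whose support is the cap of opening $\theta_0$ around $\nu$. By the argument in (R1), the function $H_0$ of \eqref{eq:taylor} is not constant on any open part of this cap. The pairs $(\nu,a)$ with $|\nu_1|\leq\cos\vartheta$ and $a\in[\gamma,1]$ form a compact set. Hence there is $\xi>0$, independent of $\zeta$, such that the cap always contains a spherical ball of radius $\xi$ on which $\log H_0$ stays at distance at least $\xi$ from $\log(a\gamma^\Z)$. For $v$ in this ball and $\zeta$ small, the bound $h\leq H_0(1+O(\zeta))$ forces $h\leq e^{-\xi}H_0$. The gain then follows from \eqref{eq:taylor} and \eqref{eq:hbounds}. This proves the claim.

With probability at least $p_0^{N^2}$, all steps in the first $N-1$ iterations are tame. The last agent is then in $\cT$ and moves along $\nu$, so it remains in $\cT$. On the other hand, $|\nabla F|^2$ is comparable to $F-F(z_+)$ on $\Omega_+$, so a tame step reduces $F-F(z_+)$ by a fixed factor. After $T\leq C'\log h_0$ iterations in which all steps are tame, we have $h_0|\nabla F|<2$ at every point of $\Omega_+$ that is no higher than the highest agent. No later step can leave $\Omega_+$. This event has probability at least $p_0^{NT}$. The larger of the two bounds gives (ii).
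\end{proof}

By Remark \ref{rem:iid}, $\cT$ contains arbitrarily large $\sigma$-spread swarms for some fixed $\sigma$. Part (i) therefore shows that $45^\circ$ cannot be replaced by a smaller angle in Theorem \ref{thm:main}. Part (ii) shows that the exponent $N\min\{N,\log h_0\}$ has the optimal order.

\begin{remark}
The example also shows that the other ingredients of Theorem \ref{thm:main} are needed. A first trial step $h_0\leq h_+$ fails for every opening. If the mass transfer is switched off, then $\tm\equiv1$ and $v=\nu$, so Lemma \ref{lem:trap} traps the swarm for all $\theta$, $N$ and $h_0$. We have not determined the critical opening for an individual pair $(\gamma,\lambda)$. For $\beta_0>0$ our results leave open the range $\arctan\sqrt{\beta_0}\leq\theta\leq45^\circ$.
\end{remark}

\end{document}
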